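# Minimax Regret of Causal Bayesian Optimization for Every Graph and Every Family of Variable Subsets

Claude

*Autonomous unpublished manuscript*

## Abstract

In causal Bayesian optimization (CBO), a learner fixes a subset of the variables of a system, lets unknown noisy mechanisms generate the others, and tries to maximize the mean of a target. Bayesian optimization with cost-varying variable subsets (BOCVS) is the case of a single mechanism. Existing regret bounds for kernel mechanisms are of order at least $\sqrt{T\gamma_T}$, where $\gamma_T$ is the maximum information gain, and the optimal rate has been unknown. We determine this rate for known graphs and additive noise with known smooth densities, such as Gaussian noise. For arbitrary kernels we prove regret $\tilde O(\sqrt{T\kappa_T})$, where $\kappa_T$ is a complexity measure that is at most of order $\gamma_T$ and can be polynomially smaller. For Matérn kernels we prove a matching lower bound on every graph and for every family of control sets. Up to logarithmic factors, the minimax regret is $T^{(1+\theta)/2}$ with $\theta=\max_i q_i/(2\nu_i+d_i)$. Here node $i$ has smoothness $\nu_i$ and $d_i$ parents, of which at most $q_i$ can be controlled together while the node still affects the target. With unknown costs, the same algorithm has sublinear quality regret and cost regret at every smoothness level.

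## 1 Introduction

Bayesian optimization (BO) normally assumes that the learner sets every argument of the objective. In BOCVS (Tay et al. 2023; Hoang, Nguyen, and Tran 2024), the learner pays to set some arguments and the rest are random. In CBO (Aglietti et al. 2020), the uncontrolled variables also respond to the controlled ones through a causal graph.

Consider a plant with many processing stages. The output of each stage depends on five noisy upstream quantities and on one machine setting. A black-box method faces a problem whose dimension is the total number of settings. A method that fits a Gaussian process (GP) to each stage faces several six-dimensional problems. We show that the true difficulty is that of a one-dimensional problem, although all the six-dimensional mechanisms are unknown and are composed with one another.

Hoang, Nguyen, and Tran (2024) point out that CBO lacks a satisfactory regret theory. Three things are missing. First, the frequentist guarantees of Kakade et al. (2020), Sussex, Makarova, and Krause (2023) and Yan et al. (2024) scale as $\gamma_T\sqrt T$ or worse, which is vacuous for common Matérn kernels. Second, even a bound of $\sqrt{T\gamma_T}$ charges the learner for resolving a mechanism in directions that no action can select. Third, to our knowledge, no lower bound says how the nonparametric rate depends on the graph and the control sets.

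Our contributions are as follows.

- We introduce the *interventional dimension* $\kappa_T$, which replaces the trace behind $\gamma_T$ by a largest eigenvalue. We give an algorithm with regret $\tilde O(\sqrt{T\kappa_T})$ for arbitrary kernels (Theorem 1).
- We determine the minimax regret for Matérn mechanisms, up to logarithms, separately for every graph and every family of control sets (Theorem 3).
- We deduce quality and cost regret bounds on arbitrary graphs when costs are random and unknown (Theorem 4).

## 2 Preliminaries

### 2.1 Gaussian Process and Bayesian Optimization

All kernels are continuous and satisfy $k(z,z)\le1$. We write $\phi$ for the feature map and $\|\cdot\|_k$ for the norm of the reproducing kernel Hilbert space (RKHS), so that $|g(z)|\le\|g\|_k$.

Given data $(z_t,y_t)$, put $V=\sum_t\phi(z_t)\otimes\phi(z_t)$. The GP posterior mean with parameter $\lambda$ is $(V+\lambda)^{-1}\sum_ty_t\phi(z_t)$. Define the ellipsoid

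$$\mathcal E(V,\lambda)=\Big\{g:\ \|g\|_k^2+\lambda^{-1}\sum_tg(z_t)^2\le1\Big\}.$$

The posterior standard deviation of a bounded linear functional is its supremum over this ellipsoid.

On a given domain, the maximum information gain and the effective dimension are

$$\gamma_n(k)=\sup_{z_1,\dots,z_n}\tfrac12\log\det(1+V),\qquad D_n(k)=\sup_P\operatorname{tr}\big(\Sigma_P(\Sigma_P+1/n)^{-1}\big).$$

Here $P$ ranges over probability measures and $\Sigma_P=\int\phi\otimes\phi\,dP$. One has $D_n\le3\gamma_n$ (Lemma 8). The RKHS of the Matérn-$\nu$ kernel on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm.

### 2.2 Multi-armed bandits

Suppose that $m$ arms return i.i.d. costs in $[0,1]$, and let $\ell\ge1$. The lower confidence bound (LCB) rule plays each arm once. It then plays the arm minimizing its average observed cost minus $\sqrt{\ell/n}$, where $n$ is that arm's number of plays. With probability at least $1-2mTe^{-\ell}$, its regret against the cheapest arm over $T$ rounds is $O(\sqrt{mT\ell})$ (Slivkins 2019, Chapter 1).

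## 3 Problem Definition

A known directed acyclic graph has nodes $1,\dots,N$ in topological order. Node $i$ has parent set $\mathrm{pa}(i)$ of size $d_i$, and we write $Z_i=X_{\mathrm{pa}(i)}$. Nodes without parents are *inputs*. They are independent and have known laws. Every other node, including the target $N$, has a *mechanism*

$$X_i=f_i(Z_i)+\xi_i .$$

**Assumption.** The kernels $k_i$ on $\mathbb R^{d_i}$ and the constants $B,K\ge1$ are known. The functions $f_i$ are unknown, with $\|f_i\|_{k_i}\le B$. The noises are centered, 1-sub-Gaussian, independent of each other and of the inputs, and drawn afresh in each round. For $i<N$, the noise $\xi_i$ has a known density $e^{-U_i}$ with $U_i\in C^2(\mathbb R)$ and $|U_i''|\le K$.

Standard Gaussian noise has $K=1$. A larger noise level is handled by rescaling the variables.

The learner has a family $\mathcal I$ of $m$ control sets $I\subseteq\{1,\dots,N-1\}$. An action $a=(I,x)$ sets $X_I=x\in[0,1]^I$. All other variables are generated as above, and all variables are observed. Let $J(a)=\mathbb E_aX_N$ and $J^*=\sup_aJ(a)$. The regret over $T$ rounds is

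$$R_T=\sum_{t=1}^T\big(J^*-J(a_t)\big).$$

BOCVS is the graph whose only mechanism is the target, and there the density assumption is empty. A soft intervention is represented by an extra input that belongs to every control set.

Playing $I$ also reveals an independent cost in $[0,1]$, drawn from a fixed law with unknown mean $c_I$. Fix a tolerance $\alpha\in[0,1)$, and assume $J^*\ge0$ if $\alpha>0$. Let $c_*$ be the least mean cost among the sets with $\sup_xJ(I,x)\ge(1-\alpha)J^*$. Following Sinha et al. (2021) and Hoang, Nguyen, and Tran (2024), the quality and cost regrets are

$$R_T^f=\sum_{t=1}^T\big((1-\alpha)J^*-J(a_t)\big)_+,\qquad R_T^c=\sum_{t=1}^T(c_{I_t}-c_*)_+ .$$

The algorithm uses a finite *net* $A$ of actions. This means that for each $(I,x)$ some $(I,x')\in A$ satisfies $|J(I,x)-J(I,x')|\le1/T$, whatever the mechanisms. For the usual kernels a grid with $\log|A|=O(\log T)$ suffices (Lemma 2).

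A mechanism node is *active* under $I$ if it has a directed path to $N$ none of whose nodes lies in $I$. The target is always active. We write $W(I)$ or $W(a)$ for the set of active nodes. Every parent of an active node is controlled, active, or an input. For a distribution $\mu$ on $A$, put

$$\|g\|_{i,a}^2=\mathbf 1\{i\in W(a)\}\,\mathbb E_a\,g(Z_i)^2,\qquad \|g\|_{i,\mu}^2=\mathbb E_{a\sim\mu}\|g\|_{i,a}^2 .$$

The *interventional dimension* is

$$\kappa_n=1+\sup_\mu\ \mathbb E_{a\sim\mu}\sum_i\kappa_{n,i}(a,\mu),\qquad \kappa_{n,i}(a,\mu)=\sup_{g\ne0}\frac{\|g\|_{i,a}^2}{\|g\|_{i,\mu}^2+\|g\|_{k_i}^2/n},$$

where the sum is over mechanism nodes. It is nondecreasing in $n$. It depends on the true mechanisms, and the learner need not know it.

**Discussion.** Let $\Sigma_a$ and $\Sigma_\mu$ be the operators of the two quadratic forms at node $i$. Then $\kappa_{n,i}(a,\mu)$ is the largest eigenvalue of

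$$(\Sigma_\mu+1/n)^{-1/2}\,\Sigma_a\,(\Sigma_\mu+1/n)^{-1/2}.$$

The trace of this operator has $\mu$-average at most $D_n(k_i)$. Hence $\kappa_n\le1+\sum_i(1+3\gamma_n(k_i))$. Here $\gamma_n$ may be computed on any set that contains $Z_i$ with probability $1-1/n$ under every action, because the complement adds at most one to the averaged trace.

If an action fixes all parents of $i$, the operator has rank one and its largest eigenvalue equals its trace. If some parents are random, the trace counts every direction needed to reconstruct $f_i$ over their range. The largest eigenvalue measures only the difficulty of estimating one weighted average of $f_i$.

## 4 Method

The value $J(a)$ is a nonlinear functional of the mechanisms. We linearize it around a heavily regularized pilot fit, and estimate the linear term with a lightly regularized fit on fresh data. Ignoring constants and logarithms, the linear term has error $\sqrt{\kappa_n/n}$. The remainder is the squared error of the pilot, which is at most $\lambda\kappa_n/n+1/\lambda$ for any kernel. The best $\lambda$ makes this $\sqrt{\kappa_n/n}$ as well, so information gain never enters.

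A good design depends on the unknown mechanisms. We avoid computing one by sampling uniformly from the actions whose values are still uncertain. A sufficiently large batch certifies at least half of them.

Fix $\delta\in(0,1)$, put $\ell=\log(7N|A|T^2/\delta)$, and let $C_1$ be a sufficiently large absolute constant.

**Procedure Certify$(\mathcal S,n,\varepsilon)$**

1. Play $2n$ independent uniform draws from $\mathcal S$. At node $i$, keep the pairs $(Z_i,X_i)$ from the rounds in which $i$ is active.
2. From the first $n$ rounds, compute $V_i$ and the posterior mean $\hat f_i$ with parameter $\lambda=C_1N^2B^3K^2\ell^{3/2}/\varepsilon$. Let $\bar f$ be $\hat f_N$ clipped to $[-B,B]$.
3. From the last $n$ rounds, compute $V_i'$ and the posterior mean $\tilde f_i$ with parameter $1$.
4. Let $\hat{\mathbb E}_a$ denote expectation under action $a$ in the system with mechanisms $\hat f_i$. For $a\in\mathcal S$ and active $i<N$, define
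$$L_{a,N}(g)=\hat{\mathbb E}_a\,g(Z_N),\qquad L_{a,i}(g)=\hat{\mathbb E}_a\big[\bar f(Z_N)\,U_i'(X_i-\hat f_i(Z_i))\,g(Z_i)\big].$$
For every active $i$, put
$$\sigma_{a,i}=\sup_{g\in\mathcal E(V_i',1)}L_{a,i}(g),\qquad v_{a,i}=\sup_{g\in\mathcal E(V_i,\lambda)}\hat{\mathbb E}_a\,g(Z_i)^2 .$$
5. For each $a\in\mathcal S$, return the estimate and the width
$$\tilde J(a)=L_{a,N}(\tilde f_N)+\sum_{i\in W(a),\,i<N}L_{a,i}(\tilde f_i-\hat f_i),$$
$$w(a)=\sum_{i\in W(a)}\Big[(B+\sqrt{2\ell})\,\sigma_{a,i}+4BK\big(B^2v_{a,i}+\ell/\lambda\big)\Big].$$

**Algorithm 1** (tolerance $\alpha$, exploration length $1\le\tau\le T$)

*Exploration phase.* Set $A_1=A$. Run the following epochs $r=1,2,\dots$, and interrupt them after round $\tau$.

1. Set $\varepsilon_r=B2^{-r}$, $\mathcal S=A_r$ and $n=1$.
2. While $\mathcal S\neq\emptyset$, call Certify$(\mathcal S,n,\varepsilon_r)$. For each $a$ with $w(a)\le\varepsilon_r$, store $J_r(a)=\tilde J(a)$ and remove $a$ from $\mathcal S$. If the call removed fewer than half of $\mathcal S$, double $n$.
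3. Set $A_{r+1}=\{a\in A_r:\ J_r(a)\ge(1-\alpha)\max_{A_r}J_r-2\varepsilon_r-1/T\}$.

*Exploitation phase.* Let $r$ be the epoch containing round $\tau$. Keep one action of $A_r$ for each control set that occurs in $A_r$. Run the LCB rule on the costs of these actions until round $T$.

## 5 Main theorem

Write $\Xi=N^{3/2}B^4K^2\ell^{3/2}$.

**Theorem 1.** *For any graph, control sets and kernels, Algorithm 1 with $\alpha=0$ and $\tau=T$ satisfies, with probability at least $1-\delta$,*

$$R_T\le C\,\Xi\,\sqrt{T\kappa_T},$$

*where $C$ is an absolute constant.*

We next show that $\kappa_T$ is governed by the controlled parents. Call the problem *regular* if the inputs have bounded densities supported on $[0,1]$ and the feature maps are uniformly Hölder continuous. Matérn and squared exponential kernels have such feature maps. In Lemma 2, Theorem 3 and the $\tilde O$ notation, constants may depend on the graph, the kernels, the input and noise laws, and $B$. They do not depend on the mechanisms or the horizon.

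For $i\in W(I)$, write a function of $Z_i$ as $g(u,z)$, where $u$ collects the parents in $I$. A kernel $k_{i,I}$ on the unit cube of the variables $u$ is a *slice kernel* if one of the following holds for all $g$ in the RKHS of $k_i$:

$$\sup_z\|g(\cdot,z)\|^2_{k_{i,I}}\le C\|g\|_{k_i}^2\qquad\text{or}\qquad\int\|g(\cdot,z)\|_{k_{i,I}}^2\,dz\le C\|g\|_{k_i}^2 .$$

**Lemma 2.** *A regular problem has a net with $\log|A|=O(\log T)$. For any net, any choice of slice kernels and all $n\ge3$,*

$$\kappa_n\le C(\log n)^C\Big(1+\max_{I,\,i}D_n(k_{i,I})\Big),$$

*where the maximum is over $I\in\mathcal I$ and the nodes $i\in W(I)$ that have a parent in $I$.*

For example, if $k_i$ is a product $k^{\rm c}(u,u')\,k^{\rm r}(z,z')$, then $k^{\rm c}$ is a slice kernel. The information gain of $k^{\rm r}$ then has no effect on the regret exponent. For Matérn kernels, the lemma gives the exact exponent.

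**Theorem 3.** *Fix any graph and any family $\mathcal I$. Let $k_i$ be a Matérn kernel of smoothness $\nu_i>0$, and let the inputs have bounded densities on $[0,1]$. Fix any noise laws satisfying the Assumption, with $\xi_N$ standard Gaussian. Put*

$$\theta=\max_{I\in\mathcal I}\ \max_{i\in W(I)}\ \frac{|\mathrm{pa}(i)\cap I|}{2\nu_i+d_i}.$$

*If $\theta=0$, all actions have the same value. Otherwise, for all sufficiently large $T$,*

$$T^{\frac{1+\theta}2}(\log T)^{-C}\ \le\ \inf_{\text{algorithms}}\ \sup_{\max_i\|f_i\|_{k_i}\le B}\mathbb E R_T\ \le\ T^{\frac{1+\theta}2}(\log T)^{C}.$$

*Algorithm 1 attains the upper bound.*

The exponent is set by a single node and a single control set. The depth of the graph and the total number of controlled variables do not appear in it. A random parent appears only in the denominator, because averaging over it smooths the mechanism. With one fully controlled mechanism, we recover the classical rate $T^{(\nu+d)/(2\nu+d)}$.

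**Theorem 4.** *For any graph, kernels, $\alpha$ and $\tau$, Algorithm 1 satisfies, with probability at least $1-2\delta$,*

$$R_T^f\le C\,\Xi\,T\sqrt{\kappa_\tau/\tau},\qquad R_T^c\le\tau+C\sqrt{mT\ell},$$

*where $C$ is an absolute constant. In the setting of Theorem 3, the choice $\tau=\lceil T^{2/(3-\theta)}\rceil$ makes both regrets $\tilde O(T^{2/(3-\theta)})$.*

Since $\theta<1$, both regrets are sublinear for every Matérn kernel. The guarantee of Hoang, Nguyen, and Tran (2024) concerns one mechanism and requires $\gamma_T=O(T^{1/2-\epsilon})$.

**Practical Considerations.** These results are statistical. The algorithm enumerates the net, and we treat integrals under the known pilot system as exact. We have not optimized the powers of $N$, $B$ and $K$. The power of the logarithm in Theorem 3 depends on the graph. We do not claim that the trade-off in Theorem 4 is optimal on every graph.

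## 6 Examples

We report no numerical experiments. The table compares exponents of $T$ for Matérn-$5/2$ mechanisms, using $\gamma_T=\tilde\Theta(T^{d/(5+d)})$. In the last two rows only the settings can be controlled, and the number of stages is any fixed number.

| System | $\gamma_T\sqrt T$ | $\sqrt{T\gamma_T}$ | Minimax |
|---|---|---|---|
| Standard BO, three variables | $7/8$ | $11/16$ | $11/16$ |
| BOCVS, five variables, control sets of size two | $1$ | $3/4$ | $3/5$ |
| Chain, one random parent and one setting per stage | $11/14$ | $9/14$ | $4/7$ |
| Network, five random parents and one setting per stage | $23/22$ | $17/22$ | $6/11$ |

## 7 Related work

Hayashi, Honda, and Kashima (2022) introduced BO with partially specified queries. Tay et al. (2023) added costs. Hoang, Nguyen, and Tran (2024) allowed these costs to be unknown and adapted the two regrets of Sinha et al. (2021). The two-phase structure of Algorithm 1 comes from the last two papers.

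CBO is due to Aglietti et al. (2020), and Astudillo and Frazier (2021) study the related function networks. The bound of Sussex, Makarova, and Krause (2023) is $\sqrt{T\gamma_T}$ times a confidence multiplier raised to the depth of the graph. Yan et al. (2024) obtain bounds through the eluder dimension and covering numbers, with lower bounds of order $\sqrt T$ for parametric classes. These two papers assume Lipschitz mechanisms and allow rougher noise than we do. For Gaussian noise, Kakade et al. (2020) use a change of measure to obtain $\tilde O(\gamma_T\sqrt T)$ regret with polynomial dependence on the horizon. Lemma 7 can be seen as a second-order form of that idea. Flynn et al. (2026) obtain $\tilde O(\sqrt{T\gamma_T})$ Bayesian regret for GP dynamics. In a different model, Sobolev kernel reinforcement learning, the minimax bounds of Hu and Simchi-Levi (2026) include a term governed by the action dimension alone.

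Under full control, regret $\tilde O(\sqrt{T\gamma_T})$ is attainable (Valko et al. 2013; Li and Scarlett 2022) and essentially necessary (Scarlett, Bogunovic, and Cevher 2017; Ma and Scarlett 2026). Our lower bound embeds the bump construction of Scarlett, Bogunovic, and Cevher in a graph.

Several tools in the upper bound have precedents. Fixed-design kernel intervals appear in Vakili et al. (2021), and random exploration with elimination in Salgia, Vakili, and Zhao (2024). Resampling the unresolved actions is in the spirit of Clarkson (1995). Correcting a pilot estimate on a second sample is classical in functional estimation (Bickel and Ritov 1988; Chernozhukov et al. 2018). The ratio $\kappa_{n,i}$ is a regularized relative condition number (Agarwal et al. 2021). The quantity $\kappa_n$ plays a role similar to the importance-sampling complexity of Lattimore, Lattimore, and Reid (2016), who assume that the law of the target's parents is known under every action.

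## 8 Conclusion

We have determined the minimax regret exponent of CBO with Matérn mechanisms for every graph and every family of control sets. The upper bound follows from a guarantee for arbitrary kernels in which interventional dimension replaces information gain, and it extends to unknown costs. Hidden confounders and unknown or non-smooth noise densities remain outside the analysis.

## References

Agarwal, A.; Kakade, S.; Lee, J.; and Mahajan, G. 2021. On the theory of policy gradient methods. *JMLR* 22.

Aglietti, V.; Lu, X.; Paleyes, A.; and González, J. 2020. Causal Bayesian optimization. *AISTATS*.

Astudillo, R.; and Frazier, P. 2021. Bayesian optimization of function networks. *NeurIPS*.

Bickel, P.; and Ritov, Y. 1988. Estimating integrated squared density derivatives. *Sankhyā A* 50.

Chernozhukov, V.; et al. 2018. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

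Clarkson, K. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM* 42.

Flynn, H.; Watson, J.; Posner, I.; and Peters, J. 2026. Posterior sampling reinforcement learning with Gaussian processes for continuous control. arXiv:2603.08287.

Hayashi, S.; Honda, J.; and Kashima, H. 2022. Bayesian optimization with partially specified queries. *Machine Learning* 111.

Hoang, V. V.; Nguyen, Q. A. H.; and Tran, H. T. 2024. Bayesian optimization for unknown cost-varying variable subsets with no-regret costs. arXiv:2412.15863.

Hu, H.; and Simchi-Levi, D. 2026. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.

Kakade, S.; Krishnamurthy, A.; Lowrey, K.; Ohnishi, M.; and Sun, W. 2020. Information theoretic regret bounds for online nonlinear control. *NeurIPS*.

Lattimore, F.; Lattimore, T.; and Reid, M. 2016. Causal bandits: Learning good interventions via causal inference. *NeurIPS*.

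Li, Z.; and Scarlett, J. 2022. Gaussian process bandit optimization with few batches. *AISTATS*.

Ma, C.; and Scarlett, J. 2026. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

Rudi, A.; Canas, G.; and Rosasco, L. 2013. On the sample complexity of subspace learning. *NeurIPS*.

Salgia, S.; Vakili, S.; and Zhao, Q. 2024. Random exploration in Bayesian optimization. *ICML*.

Scarlett, J.; Bogunovic, I.; and Cevher, V. 2017. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.

Sinha, D.; Sankararaman, K. A.; Kazerouni, A.; and Avadhanula, V. 2021. Multi-armed bandits with cost subsidy. *AISTATS*.

Slivkins, A. 2019. Introduction to multi-armed bandits. *Foundations and Trends in Machine Learning* 12.

Sussex, S.; Makarova, A.; and Krause, A. 2023. Model-based causal Bayesian optimization. *ICLR*.

Tay, S.; Foo, C. S.; Urano, D.; Leong, R.; and Low, B. K. H. 2023. Bayesian optimization with cost-varying variable subsets. *NeurIPS*.

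Vakili, S.; Bouziani, N.; Jalali, S.; Bernacchia, A.; and Shiu, D. 2021. Optimal order simple regret for Gaussian process bandits. *NeurIPS*.

Valko, M.; Korda, N.; Munos, R.; Flaounas, I.; and Cristianini, N. 2013. Finite-time analysis of kernelised contextual bandits. *UAI*.

Yan, Z.; Wei, D.; Katz-Rogozhnikov, D.; Sattigeri, P.; and Tajer, A. 2024. Causal bandits with general causal models and interventions. *AISTATS*.

## Appendix: Theoretical Proof

### A.1 Lemmas

**Lemma 5** (Rudi, Canas, and Rosasco 2013, Lemma 3.6, rearranged). *There is an absolute constant $C_0$ with the following property. Let $\psi_1,\dots,\psi_n$ be i.i.d. in the unit ball of a separable Hilbert space, and let $\ell\ge1$. With probability at least $1-ne^{-\ell}$, all $g$ satisfy*

$$n\,\mathbb E\langle g,\psi_1\rangle^2\le2\sum_{t=1}^n\langle g,\psi_t\rangle^2+C_0\ell\|g\|^2 .$$

**Lemma 6.** *Let $y_t=f(z_t)+\xi_t$, with fixed points $z_t$, independent centered 1-sub-Gaussian noises, and $\|f\|_k\le B$. Let $\hat f$ be the posterior mean with parameter $\lambda$. Fix a probability measure $Q$ and a bounded linear functional $L$. Each of the following has probability at least $1-2e^{-\ell}$.*

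1. $\int(f-\hat f)^2dQ\le2B^2\sup_{g\in\mathcal E(V,\lambda)}\int g^2dQ+2\ell/\lambda$.
2. *If $\lambda=1$, then* $|L(f-\hat f)|\le(B+\sqrt{2\ell})\sup_{g\in\mathcal E(V,1)}L(g)$.

*Proof.* Write $f-\hat f=b-\zeta$, where $b=\lambda(V+\lambda)^{-1}f$ and $\zeta=(V+\lambda)^{-1}\sum_t\xi_t\phi(z_t)$. We have

$$\|b\|_k^2+\lambda^{-1}\langle b,Vb\rangle=\lambda\langle f,(V+\lambda)^{-1}f\rangle\le B^2,$$

so $b/B\in\mathcal E(V,\lambda)$.

For each $z$, the variable $\zeta(z)$ is sub-Gaussian with variance proxy at most $\|V(V+\lambda)^{-2}\|\le1/(4\lambda)$. Thus $\mathbb E e^{\lambda\zeta(z)^2}\le\sqrt2$. Jensen's inequality gives $\mathbb E\exp(\lambda\int\zeta^2dQ)\le\sqrt2$, and Markov's inequality proves part 1.

For part 2, identify $L$ with its representer. The variable $L(\zeta)$ is sub-Gaussian with variance proxy at most $\langle L,(V+1)^{-1}L\rangle$, which is the square of the stated supremum. ∎

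Let $\xi$ have a density $e^{-U}$ as in the Assumption. Since $U'$ grows at most linearly, integration by parts gives $\mathbb EU'(\xi)=0$ and $\mathbb EU'(\xi)^2=\mathbb EU''(\xi)\le K$. Taylor's theorem then bounds the divergence between two shifts of the noise:

$$\mathrm{KL}(\xi+t\,\|\,\xi+t')\le K(t-t')^2/2. \tag{1}$$

**Lemma 7.** *Fix the pilot functions $\hat f_i$ and an action $a$. Put*

$$\Delta_i=(f_i-\hat f_i)(Z_i),\qquad\eta=\sum_{i\in W(a)}\mathbb E_a\Delta_i^2,\qquad\hat\eta=\sum_{i\in W(a)}\hat{\mathbb E}_a\Delta_i^2 .$$

*Then*

$$\Big|J(a)-L_{a,N}(f_N)-\sum_{i\in W(a),\,i<N}L_{a,i}(f_i-\hat f_i)\Big|\le2BK\hat\eta. \tag{2}$$

*Moreover, for every active $i$ and every measurable $F$ with values in $[0,1]$,*

$$\hat{\mathbb E}_aF(Z_i)\le2\,\mathbb E_aF(Z_i)+K\eta. \tag{3}$$

*Proof.* Sums in this proof run over the active nodes $i<N$. Let $P$ and $\hat P$ be the true and pilot laws of these nodes together with the uncontrolled inputs. Under $\hat P$, the residual $e_i=X_i-\hat f_i(Z_i)$ has the law of $\xi_i$ and is independent of the earlier variables. The likelihood ratio $\Lambda=dP/d\hat P$ satisfies

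$$\log\Lambda=\sum_i\big[U_i(e_i)-U_i(e_i-\Delta_i)\big]=M+M',$$

where $M=\sum_i\Delta_iU_i'(e_i)$ and $|M'|\le\frac K2\sum_i\Delta_i^2$.

The terms of $M$ are martingale differences under $\hat P$, so $\hat{\mathbb E}_aM=0$ and $\hat{\mathbb E}_aM^2\le K\hat\eta$. The variable $\Lambda-1-\log\Lambda$ is nonnegative, and its mean is $-\hat{\mathbb E}_aM'\le K\hat\eta/2$. Since $\Lambda-1-M=(\Lambda-1-\log\Lambda)+M'$, we obtain

$$\hat{\mathbb E}_a|\Lambda-1-M|\le K\hat\eta .$$

Now $J(a)=\hat{\mathbb E}_a[f_N(Z_N)\Lambda]$ and $\sum_iL_{a,i}(f_i-\hat f_i)=\hat{\mathbb E}_a[\bar f(Z_N)M]$. The difference in (2) therefore equals

$$\hat{\mathbb E}_a\big[f_N(Z_N)(\Lambda-1-M)\big]+\hat{\mathbb E}_a\big[(f_N-\bar f)(Z_N)\,M\big].$$

The first term is at most $BK\hat\eta$ in absolute value. Clipping gives $|(f_N-\bar f)(Z_N)|\le|\Delta_N|$, so the second is at most $\sqrt K\hat\eta$ by Cauchy–Schwarz. This proves (2).

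By (1) and the chain rule,

$$\int\big(\sqrt{dP}-\sqrt{d\hat P}\big)^2\le\mathrm{KL}(P\|\hat P)\le K\eta/2 .$$

Integrating $F$ against the inequality $d\hat P\le2\,dP+2(\sqrt{dP}-\sqrt{d\hat P})^2$ proves (3). ∎

The following facts are standard, and we include their short proofs.

**Lemma 8.** *Every kernel satisfies $D_n\le3\gamma_n$. If $s>q/2$ and $k$ is the kernel of $H^s(\mathbb R^q)$ restricted to $[0,1]^q$, then $D_n(k)\le Cn^{q/(2s)}$.*

*Proof.* Draw $z_1,\dots,z_n$ i.i.d. from $P$. By operator convexity of the inverse, the posterior variance at $z_t$ given the earlier points, with parameter 1, has mean at least $\operatorname{tr}(\Sigma_P(1+n\Sigma_P)^{-1})$. These $n$ variances sum to at most $2\gamma_n/\log2$. This proves the first claim.

For the second, take the minimum-norm extension to $\mathbb R^q$ of a function in the unit ball. Multiply it by a fixed smooth cutoff that equals one on the cube and is supported in $(-1,2)^q$. Expand the product in a Fourier series of period 3. By Cauchy–Schwarz, the frequencies above $\omega\ge1$ contribute at most $C\omega^{q/2-s}$ uniformly.

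Hence all feature vectors lie within $C\omega^{q/2-s}$ of a fixed subspace of dimension at most $C\omega^q$. Bound $\Sigma_P(\Sigma_P+1/n)^{-1}$ by the identity on this subspace and by $n\Sigma_P$ on its complement. This gives $D_n\le C\omega^q+Cn\omega^{q-2s}$. Take $\omega=n^{1/(2s)}$. ∎

### A.2 Proof of Theorem 1

We allow general $\alpha$ and $\tau$, for use in Theorem 4. In Steps 1–3, $C$ denotes absolute constants that do not depend on $C_1$.

**Step 1: the good event.** Condition on the history before a call that will be completed. Then $\mathcal S$, $n$ and $\varepsilon$ are fixed, and $2n\le\tau$. Let $\mu$ be uniform on $\mathcal S$.

Apply Lemma 5 in each half of the sample to the i.i.d. vectors $\mathbf 1\{i\in W(a_t)\}\phi_i(Z_{i,t})$. For $V\in\{V_i,V_i'\}$ and all $g$, it gives

$$n\|g\|_{i,\mu}^2\le2\langle g,Vg\rangle+C_0\ell\|g\|_{k_i}^2. \tag{4}$$

Fix $a\in\mathcal S$ and $i\in W(a)$. In the first half, condition on the actions and on all variables of index less than $i$. This fixes the design at node $i$. It also fixes every $\hat f_j$ with $j<i$, and hence the pilot law of $Z_i$. The noises at node $i$ keep their independent laws, because the graph is acyclic and the actions within a call are not adaptive. Lemma 6(1), applied to the pilot law and to the true law of $Z_i$, gives

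$$\hat{\mathbb E}_a\Delta_i^2\le2B^2v_{a,i}+2\ell/\lambda, \tag{5}$$

$$\mathbb E_a\Delta_i^2\le2B^2\sup_{g\in\mathcal E(V_i,\lambda)}\|g\|_{i,a}^2+2\ell/\lambda. \tag{6}$$

Next condition on the whole first half, which fixes $L_{a,i}$, and on the actions and lower-index variables of the second half. Lemma 6(2) gives

$$|L_{a,i}(\tilde f_i-f_i)|\le(B+\sqrt{2\ell})\,\sigma_{a,i}. \tag{7}$$

In one call, the probability that any of (4)–(7) fails is at most $(NT+6N|A|)e^{-\ell}\le\delta/T$. There are at most $T$ calls. With probability at least $1-\delta$, these inequalities therefore hold in all completed calls. We work on this event.

**Step 2: all widths are valid.** Combining (2), (5) and (7) gives $|\tilde J(a)-J(a)|\le w(a)$ for every $a\in\mathcal S$.

**Step 3: half of the widths are small.** Suppose that

$$n\ge n_*:=\frac{B^2\kappa_\tau\lambda^2}{N\ell}=\frac{C_1^2N^3B^8K^4\ell^2\kappa_\tau}{\varepsilon^2}.$$

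By Markov's inequality, at least half of the actions $a\in\mathcal S$ satisfy $\sum_i\kappa_{n,i}(a,\mu)\le2\kappa_\tau$. Fix such an action, and put $\beta=N\ell/\lambda$. Note that $\lambda\ge\ell$, because $\varepsilon\le B$. The definition of $\kappa_{n,i}$ and (4) give

$$\sup_{g\in\mathcal E(V_i,\lambda)}\|g\|_{i,a}^2\le\frac{C\kappa_\tau\lambda}n\le\frac{C\beta}{B^2},\qquad\sup_{g\in\mathcal E(V_i',1)}\|g\|_{i,a}\le C\sqrt{\frac{\kappa_\tau\ell}n}\le C\beta. \tag{8}$$

The first supremum is in fact at most $C\kappa_{n,i}(a,\mu)\lambda/n$, so its sum over $i$ is also at most $C\beta/B^2$. Summing (6) therefore gives $\eta\le C\beta$.

Functions in either ellipsoid are bounded by one. Applying (3) with $F=g^2$ and using (8), we get $v_{a,i}\le CK\beta$.

Under the pilot law, $e_i$ is independent of $Z_i$. Hence $|L_{a,i}(g)|\le B\sqrt K\,\hat{\mathbb E}_a|g(Z_i)|$, and this also holds for $i=N$. Applying (3) with $F=|g|$ and using (8), we get $\sigma_{a,i}\le CBK^{3/2}\beta$.

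Substituting these bounds into the width gives

$$w(a)\le CNB^3K^2\sqrt\ell\,\beta=C\varepsilon/C_1 .$$

We fix $C_1$ large enough that the right side is at most $\varepsilon$.

**Step 4: the length of an epoch.** By Step 3, $n$ doubles only when $n<n_*$. Thus $n<2n_*$ throughout the epoch, and the calls that cause a doubling use at most $4n_*$ rounds in total. Every other completed call removes at least half of $\mathcal S$, so there are at most $1+\log_2|A|$ such calls. At most one call is interrupted. The number $T_r$ of rounds in epoch $r$ therefore satisfies

$$T_r\le C\ell n_*\le C\,\Xi^2\kappa_\tau/\varepsilon_r^2. \tag{9}$$

**Step 5: elimination.** Let $A^\circ=\{a\in A:J(a)\ge(1-\alpha)J^*-1/T\}$. This set contains the best action of $A$, whose value is at least $J^*-1/T$. By Step 2, $|J_r-J|\le\varepsilon_r$ on $A_r$ in each completed epoch.

If $A^\circ\subseteq A_r$, then

$$J^*-1/T-\varepsilon_r\le\max_{A_r}J_r\le J^*+\varepsilon_r .$$

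The upper inequality shows that $A^\circ\subseteq A_{r+1}$. The lower one shows that every $a\in A_{r+1}$ has $J(a)\ge(1-\alpha)J^*-4\varepsilon_r-2/T$. By induction, using $|J|\le B$ for $r=1$,

$$A^\circ\subseteq A_r\qquad\text{and}\qquad(1-\alpha)J^*-J(a)\le8\varepsilon_r+2/T\quad\text{for all }a\in A_r. \tag{10}$$

Put $\bar\varepsilon=\Xi\sqrt{\kappa_\tau/\tau}$. By (9) and (10), the quality regret of the first $\tau$ rounds is at most

$$2+8\tau\bar\varepsilon+\sum_{r:\,\varepsilon_r>\bar\varepsilon}\frac{C\,\Xi^2\kappa_\tau}{\varepsilon_r}\le C\,\Xi\sqrt{\tau\kappa_\tau}. \tag{11}$$

Taking $\alpha=0$ and $\tau=T$ proves the theorem. ∎

### A.3 Proof of Lemma 2

Let $\beta\in(0,1]$ now denote a common Hölder exponent of the feature maps. Fix $I$. For $a=(I,x)$, let $p_a$ be the joint density of the uncontrolled inputs and the active nodes other than $N$. It is the product of the input densities and the factors $\exp(-U_j(X_j-f_j(Z_j)))$.

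**The net.** Replacing $a$ by $a'=(I,x')$ changes each mechanism, viewed as a function of its uncontrolled parents, by at most $C|x-x'|^\beta$. By (1) and Pinsker's inequality, $|J(a)-J(a')|\le C|x-x'|^\beta$. A grid of mesh $(CT)^{-1/\beta}$ for each $I$ is therefore a net.

**Groups of comparable actions.** Put $R=B+\sqrt{2\log(2Nn)}$. Let $\Omega$ be the event that all active nodes other than $N$ lie in $[-R,R]$. Its complement has probability at most $1/n$ under every action with control set $I$. Since $|U_j'(e)|\le C(1+|e|)$, on $\Omega$ we have

$$|\log p_a-\log p_{a'}|\le CR\,|x-x'|^\beta .$$

We can thus partition all actions into $C(\log n)^C$ groups, such that within a group the control set is fixed and the densities on $\Omega$ differ by a factor of at most 2.

Fix a group $\mathcal G$, an action $a_0\in\mathcal G$ and an active node $i$. Let $Q$ be the marginal of $p_{a_0}\mathbf 1_\Omega$ on the uncontrolled parents of $i$. Writing $u_a$ for the controlled parents, every $a\in\mathcal G$ satisfies

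$$\tfrac12\int g(u_a,z)^2\,Q(dz)\le\|g\|_{i,a}^2\le2\int g(u_a,z)^2\,Q(dz)+\|g\|_{k_i}^2/n. \tag{12}$$

The measure $Q$ has mass at most one, and its density is bounded by a constant. Indeed, integrating $e^{-U(y+t)}\ge e^{-U(y)-U'(y)t-Kt^2/2}$ over $t$ shows that each noise density is at most $\sqrt{K/(2\pi)}$. Bound the factors of the retained variables by their suprema, and integrate out the other variables in reverse topological order.

With $k'=k_{i,I}$, either condition in the definition of a slice kernel now gives

$$\int\|g(\cdot,z)\|_{k'}^2\,Q(dz)\le C\|g\|_{k_i}^2. \tag{13}$$

If $i$ has no controlled parent, (13) holds with $k'=1$ on a one-point domain, and then $D_n(k')\le1$.

**Slicing.** Fix $\mu$. Let $\phi'$ be the feature map of $k'$, and put

$$\Sigma=\int_{\mathcal G}\phi'(u_a)\otimes\phi'(u_a)\,\mu(da),\qquad\Gamma(u)=\big\langle\phi'(u),(\Sigma+1/n)^{-1}\phi'(u)\big\rangle .$$

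Then $\int_{\mathcal G}\Gamma(u_a)\,\mu(da)\le D_n(k')$. For $Q$-almost every $z$, Cauchy–Schwarz gives

$$g(u_a,z)^2\le\Gamma(u_a)\Big[\int_{\mathcal G}g(u_{a'},z)^2\,\mu(da')+\|g(\cdot,z)\|_{k'}^2/n\Big].$$

Integrating against $Q$ and using (12) and (13), we obtain $\kappa_{n,i}(a,\mu)\le C\,\Gamma(u_a)+1$ for $a\in\mathcal G$. Integrate over $a$, and sum over nodes and groups. ∎

### A.4 Proof of Theorem 3

If $\theta=0$, no control set contains an ancestor of the target, so $J$ is constant. Assume from now on that $\theta>0$.

**Upper bound.** Fix $i\in W(I)$, and put $q=|\mathrm{pa}(i)\cap I|$ and $s=\nu_i+d_i/2$. By Plancherel's theorem,

$$\int\|g(\cdot,z)\|_{H^s(\mathbb R^q)}^2\,dz\le\|g\|_{H^s(\mathbb R^{d_i})}^2 .$$

The normalized kernel of $H^s(\mathbb R^q)$ is therefore a slice kernel. Lemmas 2 and 8 give

$$\kappa_n\le Cn^\theta(\log n)^C, \tag{14}$$

uniformly over the mechanisms. This bound also holds when $\theta=0$. Apply Theorem 1 with $\delta=1/T$. The failure event adds at most $2B$ to the expected regret.

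**Lower bound.** Choose $(I,i)$ attaining $\theta$. Put $S=\mathrm{pa}(i)\cap I$, $q=|S|$ and $s=\nu_i+d_i/2$, so that $\theta=q/(2s)$. Fix a directed path $i=i_0\to i_1\to\dots\to i_p=N$ avoiding $I$, where $p=0$ is allowed. We hide a bump at node $i$ and transmit it along this path.

*The systems.* Put

$$h=\lceil T^{1/(2s)}\rceil^{-1},\quad\rho=(\log T)^{-N},\quad\varepsilon=\rho h^{s-q/2},\quad R=1+\sqrt{2\log(2NT^2)} .$$

Divide $[0,1]^q$ into $h^{-q}$ cubes of side $h$, with interiors $\mathcal Q_j$ and centers $u_j$. Fix three smooth functions with values in $[0,1]$:

- a bump $b$ supported in $(-\frac12,\frac12)^q$, with $b(0)=1$;
- a compactly supported cutoff $\psi$ that equals one on $[-1,1]$;
- a nondecreasing $\chi$ that equals zero on $(-\infty,1]$ and one on $[2,\infty)$.

System $j\ge1$ has the mechanisms

$$f_i(z)=\varepsilon\,b\Big(\frac{z_S-u_j}h\Big)\prod_{l\in\mathrm{pa}(i)\setminus S}\psi(z_l/R),$$

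$$f_{i_r}(z)=\rho\,\chi(z_{i_{r-1}})\prod_{l\in\mathrm{pa}(i_r)}\psi(z_l/R)\qquad(1\le r\le p).$$

All other mechanisms are zero. System $0$ is the same, except that $f_i=0$.

The scaled bump has $H^s(\mathbb R^q)$ norm at most $C\varepsilon h^{q/2-s}=C\rho$. The $H^s$ norm of a tensor product is at most the product of the $H^s$ norms. The remaining factors have uniformly bounded derivatives of each order, and supports of volume at most $CR^N$. Every mechanism thus has RKHS norm at most $C\rho R^{N/2}$, which is at most $B$ for large $T$.

*The values.* Let $J_j$ be the value function of system $j$, and let $J_j^\circ$ be the value function with every cutoff replaced by one. The two systems coincide when all noises are at most $R-1$ in absolute value. Since the target mechanism takes values in $[0,1]$, we have $|J_j-J_j^\circ|\le T^{-2}$.

Define $\Phi(t)=\mathbb EY_p$, where $Y_0=t+\xi_{i_0}$ and $Y_r=\rho\chi(Y_{r-1})+\xi_{i_r}$. Then

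$$\Phi'(t)=\rho^p\,\mathbb E\prod_{r<p}\chi'(Y_r).$$

For $t\in[0,1]$, each $Y_r$ is, given its predecessors, a number in $[0,1]$ plus a noise with a positive continuous density. Hence there are constants $c_1,c_2>0$, independent of $T$, such that $c_1\rho^p\le\Phi'\le c_2\rho^p$ on $[0,1]$.

If $a$ controls no node of the path, then $J_j^\circ(a)=\mathbb E_a\Phi\big(\varepsilon b((X_S-u_j)/h)\big)$. Otherwise, the last controlled node of the path lies in $[0,1]$, where $\chi$ vanishes. Monotonicity of $\chi$ then gives $J_j^\circ(a)\le\Phi(0)$. Every action of every control set therefore satisfies

$$J_j^\circ(a)\le\Phi(0)+c_2\rho^p\varepsilon\,\mathbb P_a(X_S\in\mathcal Q_j).$$

On the other hand, an action with control set $I$ and $x_S=u_j$ has $J_j^\circ\ge\Phi(0)+c_1\rho^p\varepsilon$. Let $n_j$ count the rounds in which $X_S\in\mathcal Q_j$. For any algorithm run on system $j$,

$$\mathbb E_jR_T\ge\rho^p\varepsilon\,\big(c_1T-c_2\,\mathbb E_jn_j\big)-2/T. \tag{15}$$

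*Change of measure.* The sets $\mathcal Q_j$ are disjoint, so some $j$ has $\mathbb E_0n_j\le Th^q$. Systems $0$ and $j$ differ only in $f_i$, and by at most $\varepsilon\mathbf 1\{X_S\in\mathcal Q_j\}$. Inequality (1) also holds for the Gaussian noise at the target. By the chain rule, the laws of the entire interaction satisfy

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\tfrac K2\varepsilon^2Th^q=\tfrac K2\rho^2Th^{2s}\le\tfrac K2\rho^2 .$$

Pinsker's inequality gives $\mathbb E_jn_j\le T(h^q+\rho\sqrt K/2)$. For large $T$, this is at most $c_1T/(2c_2)$. Then (15) yields

$$\mathbb E_jR_T\ge\tfrac{c_1}2\rho^{p+1}Th^{s-q/2}-2/T\ge T^{(1+\theta)/2}(\log T)^{-C}.\qquad∎$$

### A.5 Proof of Theorem 4

Work on the good event of Section A.2, and let $r$ be the epoch containing round $\tau$. Summing (9) gives $\tau\le C\,\Xi^2\kappa_\tau/\varepsilon_r^2$, so $\varepsilon_r\le C\,\Xi\sqrt{\kappa_\tau/\tau}$. By (10), each exploitation round has quality regret at most $8\varepsilon_r+2/T$. Together with (11), this proves the bound on $R_T^f$.

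A control set that defines $c_*$ has an action in $A^\circ$, by the definition of a net. By (10), this set is available during exploitation. The cost regret of that phase is therefore at most the regret of the LCB rule against its cheapest arm. Since $m\le|A|$, Section 2.2 bounds this by $C\sqrt{mT\ell}$ with probability at least $1-\delta$. Exploration contributes at most $\tau$.

For Matérn kernels, (14) gives $R_T^f=\tilde O(T\tau^{-(1-\theta)/2})$ and $R_T^c=\tilde O(\tau+\sqrt T)$. Both are $\tilde O(T^{2/(3-\theta)})$ for the stated choice of $\tau$. ∎
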